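# k-means++ Is a Constant Approximation on Almost All Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case approximation ratio of k-means++ seeding is $(2+o(1))\ln k$. Agarwal, Jaiswal and Pal [AJP13] obtained a constant ratio with probability $\Omega(1/k)$ on approximation-stable data with large clusters. They also showed that this can fail with small clusters, because a hard instance can be hidden in a small fraction of the points. We prove that the failure of k-means++ is always confined in this way. On every dataset, the unmodified algorithm with exactly $k$ centers serves all but a $\delta$ fraction of the points at expected cost $O(\log(2/\delta))\cdot\mathrm{OPT}$, independently of $k$. As $\delta\to0$ the optimal factor is $(2+o(1))\ln(1/\delta)$. When all optimal clusters are small, such a bound holds with exponentially high probability.

We derive two consequences. First, the expected ratio for the *entire* cost is at most logarithmic in the ratio between the optimal costs with $k/2$ and with $k$ centers. Second, under $(1+\alpha,\epsilon)$-approximation stability and for arbitrary cluster sizes, the expected fraction of points whose nearest seed lies outside their own optimal cluster is $O(\frac{\epsilon}{\alpha}\log\frac{2\alpha}{\epsilon})$. Both bounds are tight.

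## 1 Introduction

In the k-means problem we are given a multiset $\mathcal X$ of $n$ points in $\mathbb R^d$, and we look for a set $C$ of $k$ centers minimizing
$$\phi_C(\mathcal X)=\sum_{x\in\mathcal X}D(x,C),\qquad D(x,C)=\min_{c\in C}\|x-c\|^2 .$$
Write $\Delta_i$ for the optimal cost with $i$ centers, and $\mathrm{OPT}=\Delta_k$. The standard way to initialize Lloyd's method is k-means++ seeding:

> (**SampAlg**) Start with one uniformly random point of $\mathcal X$. While the current set $C$ has fewer than $k$ centers, add a random point, where $x$ has probability $D(x,C)/\phi_C(\mathcal X)$.

The algorithm works well in practice, although its ratio can grow with $k$. We ask how much of the dataset can be affected by this growth.

**Previous work.** Arthur and Vassilvitskii [AV07] proved that the worst-case expected ratio is $\Theta(\log k)$. The constant was improved in [MRS20, KN26], and Reddy [Red26] determined the ratio exactly; it is $2\ln k+O(1)$. Brunsch and Röglin [BR11] showed that a logarithmic loss can occur with overwhelming probability.

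Constant ratios are known in three settings.

- *Extra centers.* It suffices to sample $(1+\Omega(1))k$ centers [ADK09, Wei16, MRS20, KN26].
- *A random number of centers.* Rozhoň [Roz26] obtains a constant ratio with constant probability when $k$ is uniform in $\{K,\dots,2K-1\}$.
- *Separated data.* Building on [ORSS06, JG12], Agarwal, Jaiswal and Pal [AJP13] treat the $(1+\alpha,\epsilon)$-approximation stability of Balcan, Blum and Gupta [BBG09]. For $\alpha\le1$ they obtain a constant ratio with probability $\Omega(1/k)$ if every optimal cluster has at least $60\epsilon n/\alpha^2$ points. This forces $k\le\alpha^2/(60\epsilon)$. Their negative result for small clusters places the instance of [BR11] on $\epsilon n$ of the points.

Work on seeding with outliers [BVX19, GR22] also discards points. It uses a stronger benchmark than ours, but changes the algorithm by capping the sampling weights.

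**Our results.** Fix optimal clusters $C_1^*,\dots,C_k^*$ and any probability vector $\omega$ on $\{1,\dots,k\}$. For the output $C$ of **SampAlg**, let
$$\mathrm{trim}_\delta=\min\Big\{\sum_{j\notin J}\phi_C(C_j^*)\;:\;J\subseteq\{1,\dots,k\},\ \omega(J)\le\delta\Big\}.$$
With $\omega_j=|C_j^*|/n$, this is an upper bound on the cost that remains when the $\lfloor\delta n\rfloor$ most expensive points are ignored. With $\omega_j=1/k$, we ignore a $\delta$ fraction of the clusters. The algorithm knows neither $\delta$ nor $\omega$, and the benchmark is the optimum on all of $\mathcal X$.

**Theorem 1 (Main Theorem).** *For every dataset, every $k$, every $\omega$ and every $0<\delta<1$,*
$$\mathbf E[\mathrm{trim}_\delta]\le\big(14\ln(1/\delta)+29\big)\cdot\mathrm{OPT}.$$

**Theorem 2 (Main Theorem, sharp constant).** *In the same setting, if $L=\ln(1/\delta)\ge2$, then*
$$\mathbf E[\mathrm{trim}_\delta]\le\big(2L+O(\sqrt{L\ln L})\big)\cdot\mathrm{OPT}.$$

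All implicit constants are absolute. One cannot obtain these theorems by deleting $\delta k$ clusters and applying a bound for extra centers, because the deleted clusters still attract samples. With uniform weights and $\delta=1/(k+1)$ nothing is ignored, so Theorem 2 contains the leading term of Reddy's bound.

**Small clusters.** For the trimmed cost, small clusters are an advantage. The next theorem applies with $m=\delta k$ when the clusters have equal size.

**Theorem 3.** *For every $\gamma>0$ there is $c>0$ such that the following holds. If $\omega_j\le\delta/m$ for all $j$, then with probability at least $1-e^{-cm}/c$,*
$$\mathrm{trim}_\delta\le\big((2+\gamma)\ln(4/\delta)+13\big)\cdot\mathrm{OPT}.$$

**The entire cost.** Let $\Lambda=\Delta_{\lfloor k/2\rfloor}/\Delta_k$, where $k\ge2$ and $\Delta_k>0$. The bounds for extra centers imply an expected ratio of $O(\Lambda)$. We improve this exponentially.

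**Theorem 4.** *The expected approximation ratio of* **SampAlg** *is $O(\ln(2\Lambda))$. As $\Lambda\to\infty$ it is at most $(2+o(1))\ln\Lambda$, uniformly in $k$ and $\mathcal X$.*

**Approximation stability.** A clustering is a partition into $k$ possibly empty parts, each served by its centroid. The distance between two clusterings is the least number of points that must be moved to make them equal up to relabeling.

**Definition 1 ([BBG09]).** *The dataset is $(1+\alpha,\epsilon)$-approximation stable if every clustering of cost at most $(1+\alpha)\mathrm{OPT}$ is within distance $\epsilon n$ of $C_1^*,\dots,C_k^*$.*

**Theorem 5.** *Let $\mathcal X$ be $(1+\alpha,\epsilon)$-approximation stable, where $\mathrm{OPT}>0$ and $1/n\le\epsilon<\alpha\le1$. Put $\eta=\epsilon/\alpha$. The following hold in expectation for one run of* **SampAlg**.

*(a) Only $O(\eta\ln(2/\eta))\,n$ points have a nearest seed outside their own optimal cluster.*

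*(b) If $\epsilon\ge1/k$, only $O(\eta\ln(2/\eta))\,k$ optimal clusters contain no seed.*

*(c) If $\epsilon\ge1/k$ and every optimal cluster has at most $\beta n/k$ points, the clustering induced by the seeds is within distance $O(\beta\eta\ln(2/\eta))\,n$ of the optimal one.*

No lower bound on cluster sizes is needed. For comparison, the algorithm designed for stable data in [BBG09] achieves distance $O(\eta)n$.

**Negative result.** One family of instances shows that the constant 2 in Theorems 2–4 and the order of the bounds in Theorem 5(a,b) are optimal.

**Theorem 6.** *Let $\delta$ be small enough and $L=\ln(1/\delta)$. For every large $k$ there is a dataset with $k$ optimal clusters of equal size and $\Lambda\le2/\delta$ that is $(1+\alpha,3\alpha\delta)$-approximation stable for all $0<\alpha\le1$. With probability tending to 1 as $k\to\infty$, at least $(L-3\ln L)\delta k$ of its clusters receive no seed, and the cost after ignoring any $\delta n$ points is at least $2(L-3\ln L-1)\mathrm{OPT}$.*

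**Generalization to other distance measures.** The proof of Theorem 1 uses geometry only through Lemma 1 below. If that lemma holds with a constant $c$ in place of 5, the proof gives the factor $c(1+e\ln(2e/\delta))$. This covers metric k-median, powers of metrics [AV07], and the approximate metrics of [JG12, AJP13].

**Techniques.** We use Dasgupta's potential [Das13], restricted to a subset of the clusters, and the continuous-time view of k-means++ from [MRS20]. The main new observation is that the running time of this process cancels. If it stops at time $T$, then roughly $T\cdot\mathrm{OPT}$ or fewer clusters are missed, and outside a set of weight $\delta$ each of them costs roughly $\ln(1/\delta)/T$ or less. For the constant 2 we adapt the repair argument of [Red26, Section 2.1] and strengthen it to an exponential moment bound.

## 2 Proof of Theorem 1

The cases $k=1$ and $\mathrm{OPT}=0$ are immediate, so we exclude them throughout. Let $c_j^*$, $n_j$ and $o_j$ be the centroid, size and optimal cost of $C_j^*$. Write $H_m$ for the $m$-th harmonic number.

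**Lemma 1 ([AV07, MRS20]).** *Let $P\subseteq\mathcal X$ have optimal 1-means cost $o$. If $y$ is uniform in $P$, then $\mathbf E[\phi_{\{y\}}(P)]=2o$. If $y\in P$ is drawn proportionally to $D(y,C)$, then $\mathbf E[\phi_{C\cup\{y\}}(P)]\le5o$.*

We run the algorithm in continuous time. The first center is chosen at time 0. Afterwards each point $x$ joins the current set $C(t)$ at rate $D(x,C(t))$, until the cost is zero. If $T$ is the arrival time of the $k$-th center, then $C(T)$ is the output of **SampAlg**. Let $\mathcal F_t$ be the history up to time $t$, and put $\phi_j(t)=\phi_{C(t)}(C_j^*)$.

The *drift* of a process is its time derivative between jumps plus the rate-weighted sum of its possible jumps. Our chain is finite and our processes are Lipschitz between jumps, so a process whose drift is nonpositive at almost all times is a supermartingale.

A cluster is *covered* once a center has been drawn from it. A center drawn from an already covered cluster is *wasted*. Let $N(t)$ count the wasted centers up to time $t$. Exactly $N(T)$ clusters are uncovered at time $T$.

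Let $G_j$ be the cost of $C_j^*$ just after it becomes covered, or 0 if it never does, and let $G=\sum_jG_j$. The total cost $\phi_{\rm cov}(t)$ of the covered clusters never exceeds $G$.

**Clocks.** Take independent $\mathrm{Exp}(1)$ variables $Z_1,\dots,Z_k$ and an independent rate-one Poisson process with arrivals $\Gamma_1<\Gamma_2<\cdots$. By memorylessness, the run after time 0 can be generated as follows.

- An uncovered cluster $j$ receives a center when $\int_0^t\phi_j$ reaches $Z_j$.
- The $\nu$-th wasted center arrives when $\int_0^t\phi_{\rm cov}$ reaches $\Gamma_\nu$.
- In either case the point is drawn with fresh randomness, proportionally to $D$, from $C_j^*$ or from the union of the covered clusters, respectively.

Given the clocks and the previous centers, the set that supplies the next center is determined. So Lemma 1 applies conditionally on the clocks, and
$$\mathbf E[G\mid Z,\Gamma]\le5\,\mathrm{OPT}.\tag{1}$$
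Costs never increase, so a cluster that is uncovered at time $t>0$ satisfies
$$\phi_j(t)\le Z_j/t.\tag{2}$$

**Lemma 2.** *Let $A$ be a set of clusters with independent $\mathrm{Exp}(1)$ variables $Z_j$. Let $M$ be the least $z\ge0$ with $\omega\{j\in A:Z_j>z\}\le\delta$. If $W\ge1$ and $W\ge\sum_{j\in A}\min(1,\omega_j/\delta)$, then $\mathbf E[M]\le1+\ln W$ and $\mathbf E[M^2]^{1/2}\le2+\ln W$. In particular one may take $W=1/\delta$.*

*Proof.* If $M>z$, then $\sum_{j\in A}\min(1,\omega_j/\delta)\mathbf 1[Z_j>z]\ge1$. By Markov's inequality this has probability at most $We^{-z}$. Thus $M$ is stochastically dominated by $\ln W+\mathrm{Exp}(1)$. ∎

Fix a set $S$ of clusters. Let $u(t)$ be the number of uncovered clusters in $S$, and $U(t)$ their total cost. Define
$$p=U/u\quad(p=0\text{ if }u=0),\qquad\Psi=Np,\qquad\ell=1+H_u .$$
Since $u(T)\le N(T)$, we have $U(T)\le\Psi(T)$.

**Lemma 3.** *For stopping times $\sigma\le\sigma'\le T$,*
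$$\mathbf E[\Psi(\sigma')-\Psi(\sigma)]\le\mathbf E\big[G\cdot(\ell(\sigma)-\ell(\sigma'))\big].$$
*In particular, $\mathbf E[U(T)]\le5H_{|S|}\mathrm{OPT}$.*

*Proof.* If an uncovered cluster $i\in S$ receives a center, the new value of $p$ is at most $\hat p_i=(U-\phi_i)/(u-1)$, where $\hat p_i=0$ if $u=1$. Since $\sum_i\phi_i^2\ge U^2/u$,
$$\sum_{i\in S\text{ uncovered}}\phi_i\,(\hat p_i-p)\le0.\tag{3}$$
No other jump increases $p$. Hence the drift of $\Psi$ is at most $\phi_{\rm cov}\,p$.

The process $\ell$ drops by $1/u$ at rate $U$, so its drift is $-p$. Therefore $\Psi(t)+\int_{(0,t]}\phi_{\rm cov}(v-)\,d\ell(v)$ is a supermartingale. The first claim follows from $\phi_{\rm cov}\le G$. For the second, take $\sigma=0$ and $\sigma'=T$, and use (1). ∎

**Lemma 4.** *The variable $Y=\sup_{\nu\ge1}(\nu-1)/\Gamma_\nu$ satisfies $\mathbf E[Y]\le e-1$.*

*Proof.* For $0<a<1$, the ballot theorem [Tak67] states that $\Pr[\Gamma_\nu\ge a\nu\text{ for all }\nu]=1-a$. Conditioning on $\Gamma_1\ge a$ shows that this probability also equals $e^{-a}\Pr[Y\le1/a]$. Consequently
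$$\mathbf E[Y]\le1+\int_0^1\frac{1-(1-a)e^a}{a^2}\,da=1+\Big[\frac{e^a-1}{a}\Big]_0^1=e-1.\qquad∎$$

*Proof of Theorem 1.* Let $S=\{j:\omega_j>\delta/2\}$, so that $H_{|S|}\le\ln(2e/\delta)$. Let $M$ be given by Lemma 2 for all clusters, with $\delta/2$ in place of $\delta$. Then $\mathbf E[M]\le\ln(2e/\delta)$.

Ignore the clusters with $Z_j>M$. If an uncovered cluster outside $S$ remains at time $T$, ignore one such cluster too. The ignored weight is at most $\delta$.

Suppose $\nu=N(T)\ge1$. At most $\nu-1$ uncovered clusters outside $S$ are left, and by (2) each costs at most $M/T$. Moreover $\Gamma_\nu\le\int_0^T\phi_{\rm cov}\le TG$. Their total cost is therefore at most
$$M(\nu-1)/T\le MG(\nu-1)/\Gamma_\nu\le MGY.$$
In all cases, $\mathrm{trim}_\delta\le G+U(T)+MGY$. The variables $M$ and $Y$ are independent functions of the clocks. By (1) and Lemmas 3 and 4,
$$\mathbf E[\mathrm{trim}_\delta]\le5\big(1+e\ln(2e/\delta)\big)\mathrm{OPT}\le\big(14\ln(1/\delta)+29\big)\mathrm{OPT}.\qquad∎$$

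## 3 Proof of Theorem 2

The preceding proof loses in two places. It charges a cluster for its first center forever, and it pays $\ln(1/\delta)$ separately for clusters inside and outside $S$. Lemmas 5–8 remove the first loss, and the final argument removes the second.

Fix an optimal cluster $P=C_j^*$ and write $o=o_j$. For $y\in P$ put $a(y)=n_j\|y-c_j^*\|^2-o$. Then
$$\phi_{\{y\}}(P)=2o+a(y),\qquad\sum_{y\in P}a(y)=0,\qquad a(y)\ge-o.$$
Call $y$ *inner* if $a(y)\le0$, and *outer* otherwise. For outer $y$ let $\rho(y)=\sum_{x\text{ inner}}\|x-y\|^2>0$. For inner $y$ let $\rho(y)=0$. For $\tau\ge0$ define
$$g(y,\tau)=\frac{a(y)\,\tau}{1+\rho(y)\tau/2},\qquad V_j(C,\tau)=\min\Big\{1,\ \min_{y\in C\cap P}g(y,\tau)\Big\}.$$
Thus $V_j=1$ for an uncovered cluster. For a covered cluster, $V_j$ is concave in $\tau$, vanishes at 0, and is at least $-o\tau$; in particular $V_j/\tau$ is nonincreasing. Note also that $g(y,\tau)\le a(y)\tau$.

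The division into inner and outer points, and the use of the triangle inequality in the next lemma, are Reddy's ideas [Red26].

**Lemma 5.** *For every nonempty set $C$ and every $\tau\ge0$, we have $\sum_{y\in P}D(y,C)\,g(y,\tau)\le2o$.*

*Proof.* Let $b=\sum_{y\text{ outer}}a(y)=\sum_{x\text{ inner}}|a(x)|$. We may assume $b,\tau>0$. For outer $y$ and inner $x$, the triangle and Cauchy–Schwarz inequalities give
$$D(y,C)\le\Big(\frac1\tau+\frac{\rho(y)}2\Big)\Big(\tau D(x,C)+\frac{2\|x-y\|^2}{\rho(y)}\Big).$$
Average over $x$ with weights $|a(x)|/b\le o/b$. This yields
$$D(y,C)\,g(y,\tau)\le\frac{a(y)}b\Big(\tau\sum_{x\text{ inner}}|a(x)|D(x,C)+2o\Big).$$
Now sum over outer $y$. The first term cancels the contribution of the inner points. ∎

**Lemma 6.** *Let $\lambda\ge0$ and $\lambda o\tau\le1$. Write $V=V_j(C,\tau)$ and $V^x=V_j(C\cup\{x\},\tau)$. Let $V'$ be the $\tau$-derivative of any function attaining the minimum that defines $V$. Then*
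$$\sum_{x\in P}D(x,C)\big[1+(1+\lambda)V^x-V\big]-(1+\lambda)(1-\lambda o\tau)V'\le(2+\lambda)\,o\,(1+\lambda V).$$

*Proof.* Suppose the chosen function is the constant 1. Then $V'=0$ and $V^x\le g(x,\tau)$, so Lemma 5 bounds the left side by $2o(1+\lambda)$.

Otherwise the function is $g(y,\cdot)$ for a center $y$. Write $a=a(y)$ and $\rho=\rho(y)$. Since $V^x\le V$, every bracket is at most $1+\lambda V$. Also $1+\lambda V\ge1-\lambda o\tau\ge0$.

If $y$ is inner, then $V'=a\in[-o,0]$. The left side is at most
$$(2o+a)(1+\lambda V)+(1+\lambda)|a|(1+\lambda V)=(2o+\lambda|a|)(1+\lambda V).$$

If $y$ is outer, then $0\le V\le1$. For inner $x$ we have $V^x\le0$, so the bracket is at most $1-V$. Both bounds on the bracket are nonnegative, so we may replace $D(x,C)$ by $\|x-y\|^2$. The sum is then at most
$$(2o+a)(1+\lambda V)-(1+\lambda)\rho V .$$
With $w=\rho\tau/2$, we have $\rho V+V'=a(1+2w+2w^2)/(1+w)^2\ge a$. Hence the left side is at most $2o(1+\lambda V)+(1+\lambda)\lambda o\tau V'$. Finally, $\tau V'\le V$ and $(1+\lambda)V\le1+\lambda V$. ∎

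For $s\ge0$ and $t>0$ define
$$R_s(t)=2\,\mathrm{OPT}+\frac1t\sum_{j\text{ covered at time }s}V_j(C(s),t).$$
This quantity is positive and nonincreasing in $t$. It controls the rate at which centers are wasted after time $s$.

**Lemma 7.** *For $\lambda,t>0$ and $s\ge0$:*

*(a) $\mathbf E\big[(1+\lambda)^{N(t)}\big]\le\exp\big(\lambda(2+\lambda)\,t\,\mathrm{OPT}\big)$.*

*(b) $\mathbf E\big[(1+\lambda)^{N(s+t)-N(s)}\mid\mathcal F_s\big]\le\exp\big(\lambda(1+\lambda)\,t\,R_s(t)\big)$.*

*Proof.* Let $\tau_j$ solve $\tau_j'=(1+\lambda)(1-\lambda o_j\tau_j)$ with $\tau_j(0)=0$. Then $\lambda o_j\tau_j<1$ and $\tau_j(t)\le(1+\lambda)t$. Let $K_j(v)$ count the centers drawn from $C_j^*$ during $(s,s+v]$. For $0\le v\le t$ put
$$Y_j(v)=(1+\lambda)^{K_j(v)}\,\Big(1+\lambda V_j\big(C(s+v),\tau_j(t-v)\big)\Big)\,e^{-\lambda(2+\lambda)o_jv}.$$
Each $Y_j$ is positive, and Lemma 6 says exactly that its drift is nonpositive. A new center changes only one of the $Y_j$, so their product is a supermartingale. Comparing $v=0$ with $v=t$ gives
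$$\mathbf E\big[(1+\lambda)^{N(s+t)-N(s)}\mid\mathcal F_s\big]\le\prod_jy_j\,e^{\lambda(2+\lambda)o_jt},\tag{4}$$
where $y_j=1$ if $j$ is uncovered at time $s$, and $y_j=1+\lambda V_j(C(s),\tau_j(t))$ otherwise.

For (a), take $s=0$. Only the cluster $j$ of the first center $c_1$ is covered, and $y_j\le1+\lambda a(c_1)\tau_j(t)$. Given $j$, this bound has mean 1.

For (b), consider first a cluster that has an inner center at time $s$. From then on it costs at most $r_j=2o_j+V_j(C(s),t)/t$. For such a cluster use $Y_j(v)=(1+\lambda)^{K_j(v)}e^{-\lambda r_jv}$ instead. Its factor in (4) becomes $e^{\lambda r_jt}$. For every other covered cluster, $V_j$ is nondecreasing and concave in $\tau$, so $y_j\le\exp(\lambda(1+\lambda)V_j(C(s),t))$. Multiplying the factors gives (b). ∎

We record two consequences. Let $X_\nu$ be $\nu$ divided by the arrival time of the $\nu$-th wasted center, or 0 if there is no such center. For $y>2$, Lemma 7(a) with $t=\nu/(y\,\mathrm{OPT})$ and $(1+\lambda)^2=y/2$ gives
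$$\Pr[X_\nu\ge y\,\mathrm{OPT}]\le\exp\Big(-\frac\nu2\Big(\ln\frac y2-1+\frac2y\Big)\Big)\le(2e/y)^{\nu/2}.\tag{5}$$

Next, for $0<\gamma\le1$ and $h>0$, there is a variable $\xi\ge0$ such that
$$\sup_{t\ge h}\frac{N(s+t)-N(s)}t\le(1+\gamma)^3R_s(h)+\xi,\qquad\mathbf E[\xi^2\mid\mathcal F_s]\le\frac{16}{\gamma^3h^2}.\tag{6}$$
To see this, let $h_i=h(1+\gamma)^i$ for $i\ge1$, and let $\xi_i$ be the positive part of $(N(s+h_i)-N(s))/h_i-(1+\gamma)^2R_s(h)$. Apply Lemma 7(b) with $\lambda=\gamma$, using $\ln(1+\gamma)\ge\gamma/(1+\gamma)$. It gives $\Pr[\xi_i>y\mid\mathcal F_s]\le e^{-\gamma h_iy/2}$, and so $\mathbf E[\xi_i^2\mid\mathcal F_s]\le8/(\gamma h_i)^2$. Take $\xi=(1+\gamma)\sup_i\xi_i$ and sum over $i$.

The next lemma shows that centers wasted before and after time $s$ are paid for from a single budget.

**Lemma 8.** *For every set $S$ of clusters and all $s,h>0$,*
$$\mathbf E\big[\Psi(T\wedge s)+\mathbf 1[T>s]\,\ell(s)R_s(h)\big]\le2\,(2+H_{|S|})(1+s/h)\,\mathrm{OPT}.$$

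*Proof.* Put $p_0=(2+H_{|S|})/h$. For $t\le s$ let $\tilde p=p+p_0$, $\tilde\ell=\ell+p_0(s-t)$ and $\tau=\tilde\ell/\tilde p$. The drift of $\tilde\ell$ is $-\tilde p$.

Let $B(0)=1$, and $B(u)=2+H_{u-1}$ for $u\ge1$. Then $\ell\le B(u)\le2+H_{|S|}$. The drift of $B(u)$ is $-\bar p$, where $\bar p=U/\max(u-1,1)$ is at least $p$ and at least every $\hat p_i$. Consider
$$\Phi(t)=\Psi+\sum_{j\text{ covered}}\tilde p\,V_j(C,\tilde\ell/\tilde p)+2\,\mathrm{OPT}\,\big(B(u)+p_0(s-t)\big).$$
We show that its drift is nonpositive. Every term is nondecreasing in $p$. So after a jump we may replace $p$ by its upper bound from the proof of Lemma 3, which is $\hat p_i$ or the old value of $p$. The drift of $\Psi$ is at most $\sum_{j\text{ covered}}\tilde p\,\phi_j$.

*A covered cluster $j$.* In the notation of Lemma 6, concavity gives
$$p'\,V_j(C,\ell'/p')\le(V-\tau V')\,p'+V'\ell'\qquad\text{for all }p',\ell'>0,$$
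with equality at $(\tilde p,\tilde\ell)$. Here $V-\tau V'\ge0$. By (3), the passage of time and the jumps in other clusters therefore contribute at most $-\tilde pV'$ to the drift of the term of $j$. Jumps in $C_j^*$ contribute at most $\tilde p\sum_{x\in C_j^*}D(x,C)(V^x-V)$. After adding $\tilde p\,\phi_j$, the total is at most $2o_j\tilde p$, by Lemma 6 with $\lambda=0$.

*An uncovered cluster $j$.* A new center $x\in C_j^*$ creates a term of value at most $p'g(x,\ell'/p')$. Here $p'\le\bar p+p_0$, and neither $p'$ nor $\ell'$ depends on $x$. By Lemma 5 the contribution to the drift is at most $2o_j(\bar p+p_0)$.

The last term of $\Phi$ has drift $-2\,\mathrm{OPT}(\bar p+p_0)$, which pays for all these contributions. So $\Phi$ is a supermartingale.

At time 0, the term of the only covered cluster is at most $a(c_1)\tilde\ell(0)$, which has mean 0 given that cluster. Thus $\mathbf E[\Phi(0)]$ is at most the right side of the lemma. Since $V_j\ge-o_j\tau$, we always have $\Phi\ge\Psi$. At time $s$ we have $\tilde\ell=\ell$ and $\tau\le h$, so $\Phi(s)\ge\Psi(s)+\ell(s)R_s(h)$. Stopping at $T\wedge s$ completes the proof. ∎

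*Proof of Theorem 2.* Scale the data so that $\mathrm{OPT}=1$. Set
$$\gamma=1/L,\qquad r=\big\lceil\sqrt{L/\ln L}\,\big\rceil,\qquad t_i=L^{4i}\ \ (0\le i\le r),\qquad m=\lceil30t_r\rceil .$$
Choose $S$ at random, independently of the run, by including each $j$ independently with probability $\pi_j=\min(1,m\omega_j/\delta)$. Expectations below include this choice. Since $\mathbf E|S|\le m/\delta$, Jensen's inequality gives
$$\bar H:=\mathbf E[H_{|S|}]\le1+\ln(1+m/\delta)=L+O(r\ln L).$$

The quantities $\mathbf E[G\cdot(\ell(t_i)-\ell(t_{i+1}))]$, for $0\le i<r$, sum to at most $5\bar H$. Fix an index $i$ for which this quantity is at most $5\bar H/r$. Put $s=t_i$, $s'=t_{i+1}$ and $h=s'-s\ge L^3s$. By Lemma 3,
$$\mathbf E[\Psi(T\wedge s')]\le\mathbf E[\Psi(T\wedge s)]+5\bar H/r.\tag{7}$$
Covered clusters cost at most 5 in expectation. For the uncovered ones we distinguish three events.

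*Case 1: $T\le s'$ and $N(T)\le m$.* Ignore the uncovered clusters with $\omega_j<\delta/m$. Their weight is at most $\delta$. All other uncovered clusters lie in $S$, so they cost at most $\Psi(T)=\Psi(T\wedge s')$.

*Case 2: $T>s'$.* Let $A$ be the set of clusters uncovered at time $s$. Given $\mathcal F_s$, the residual clocks $Z_j-\int_0^s\phi_j$, for $j\in A$, are independent $\mathrm{Exp}(1)$ variables. Define $M$ from them as in Lemma 2, and ignore the clusters whose residual clock exceeds $M$. As in (2), every remaining uncovered cluster costs at most $M/(T-s)$. By (6), together they cost at most
$$\frac{M\,N(T)}{T-s}\le M\Big((1+\gamma)^3R_s(h)+\frac{N(s)}h+\xi\Big).$$
We have $\mathbf E[M^2\mid\mathcal F_s]^{1/2}\le L+2$ and $\mathbf E[N(s)]\le s\,\mathbf E[G]\le5s$. So the last two terms contribute $O(1)$ in expectation, using Cauchy–Schwarz for $M\xi$.

For the first term let $W=\sum_{j\in A}\pi_j$. Given the run, $u(s)$ is a sum of independent indicators with total mean $W$. Therefore
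$$\mathbf E_S[H_{u(s)}]=\int_0^1\frac{1-\mathbf E_S[(1-x)^{u(s)}]}x\,dx\ge\int_0^1\frac{1-e^{-Wx}}x\,dx\ge\int_0^1\frac{W\,dx}{1+Wx}=\ln(1+W).$$
Lemma 2 now gives $\mathbf E[M\mid\mathcal F_s]\le1+\ln(1+W)\le\mathbf E_S[\ell(s)]$. Case 2 implies the $\mathcal F_s$-measurable event $T>s$, so it contributes at most
$$(1+\gamma)^3\,\mathbf E\big[\mathbf 1[T>s]\,\ell(s)R_s(h)\big]+O(1).$$

*Case 3: $T\le s'$ and $N(T)=\nu>m$.* Here $X_\nu\ge\nu/T\ge30$. Define $M_0$ by Lemma 2 from the original clocks, and ignore the clusters with $Z_j>M_0$. The remaining uncovered clusters cost at most $M_0X_\nu$. Integrating (5) gives $\mathbf E[X_\nu^2\,\mathbf 1[X_\nu\ge30]]=O(2^{-\nu})$ for each $\nu>m$. By Cauchy–Schwarz, this case contributes $(L+2)\cdot O(2^{-m/2})=O(1)$.

Add the three cases, and apply (7) and Lemma 8. We obtain
$$\mathbf E[\mathrm{trim}_\delta]\le2(1+\gamma)^3(1+s/h)(2+\bar H)+\frac{5\bar H}r+O(1)\le2L+O\Big(r\ln L+\frac Lr\Big).$$
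By the choice of $r$, the error term is $O(\sqrt{L\ln L})$. ∎

## 4 Proof of Theorems 3 and 4

*Proof of Theorem 3.* We start with the covered clusters. Let $\theta=25\,\mathrm{OPT}/m$ and $x_j=\min(1,G_j/\theta)$. Since $2^x\le1+x$ on $[0,1]$, Lemma 1 shows that
$$\prod_{j\text{ covered}}2^{x_j}\prod_{j\text{ uncovered}}(1+5o_j/\theta)$$
is a supermartingale over the successive draws. Hence $\mathbf E[2^{\sum_jx_j}]\le e^{m/5}$, and $\sum_jx_j<m/2$ except with probability $e^{-m/7}$. On that event, ignore the clusters with $G_j>\theta$. They have weight at most $\delta/2$, and the other covered clusters cost at most $\theta m/2<13\,\mathrm{OPT}$.

The weight of $J=\{j:Z_j>\ln(4/\delta)\}$ has mean $\delta/4$ and is a sum of independent terms in $[0,\delta/m]$. By the Chernoff bound it is at most $\delta/2$, except with probability $e^{-m/12}$. By (5), we have $X_\nu<(2+\gamma)\mathrm{OPT}$ for all $\nu>m/2$, except with probability $\sum_{\nu>m/2}e^{-c'\nu}$, where $c'>0$ depends only on $\gamma$.

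Suppose these events hold. If $N(T)\le m/2$, ignore all uncovered clusters. Otherwise ignore $J$. Either choice adds weight at most $\delta/2$. By (2), the remaining uncovered clusters cost at most $(2+\gamma)\ln(4/\delta)\,\mathrm{OPT}$. ∎

From now on let $\kappa(\delta)$ be the better of the factors in Theorems 1 and 2, and write $\phi_j=\phi_j(T)$. The next lemma follows the argument of [ADK09].

**Lemma 9.** *Let $k'=\lfloor k/2\rfloor$ and $h=\lfloor k/4\rfloor$, and let $Q$ be the cost after $k-h$ centers. For $t\ge5120$, we have $\Pr[Q>t\Delta_{k'}]\le(5120/t)^{k/8}$.*

*Proof.* Fix an optimal $k'$-clustering. Call one of its clusters *settled* if its current cost is at most $\sqrt{5t}$ times its optimal cost. While the total cost exceeds $t\Delta_{k'}$, a draw lands in a settled cluster with probability at most $\sqrt{5/t}$. By Lemma 1 and Markov's inequality, a draw from an unsettled cluster fails to settle it with probability at most $\sqrt{5/t}$.

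If $Q>t\Delta_{k'}$, then some cluster is still unsettled, so more than $k/4$ of the first $k-h$ draws settled no new cluster. A union bound over the positions of these draws gives probability at most $2^k(2\sqrt{5/t})^{k/4}=(5120/t)^{k/8}$. ∎

*Proof of Theorem 4.* Use uniform weights. If $k<16\Lambda$, take $\delta=1/(16\Lambda)$. No cluster can be ignored, so the ratio is at most $\kappa(\delta)$, as required.

Now let $k\ge16\Lambda$, so that $h\ge k/5$. For all $b>0$ and $0<\delta<1$,
$$\phi_{C(T)}(\mathcal X)\le G+\mathrm{trim}_\delta+\delta kb+\sum_{j\text{ uncovered}}(\phi_j-b)_+ .\tag{8}$$
Condition on the first $k-h$ centers. As long as a cluster costs more than $\theta$, each later draw lands in it with probability at least $\theta/Q$. So it ends uncovered and with cost above $\theta$ with probability at most $e^{-h\theta/Q}$. Integrating over $\theta>b$, the last sum in (8) has conditional expectation at most $5Qe^{-kb/(5Q)}$.

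Put $F=5120e\Lambda\,\mathrm{OPT}$, and choose $b$ so that $kb=5F\ln(e\Lambda)$. The event $Q\le F$ contributes at most $5F/(e\Lambda)=O(\mathrm{OPT})$. By Lemma 9, the event $Q>F$ contributes at most
$$5\,\mathbf E[Q\,\mathbf 1[Q>F]]\le10Fe^{-k/8}\le10Fe^{-2\Lambda}=O(\mathrm{OPT}).$$
Take $\delta=\mathrm{OPT}/(kb)$. Then the expected ratio is at most $\kappa(\delta)+O(1)$, where $1/\delta=O(\Lambda\ln(e\Lambda))$. Theorems 1 and 2 give the two claims. ∎

## 5 Proof of Theorem 5

For each $j$, let $c^*_{f(j)}$ be a nearest optimal center other than $c_j^*$, and let $d_j=\|c_j^*-c^*_{f(j)}\|$. Put $r^2=\mathrm{OPT}/(2\eta n)$. Part (a) below is a variant of the structural lemma of [BBG09].

**Lemma 10.** *(a) The clusters with $d_j\le r$ contain at most $6\epsilon n$ points. (b) If $\epsilon k\ge1$, at most $9\epsilon k$ clusters satisfy $n_jd_j^2\le\mathrm{OPT}/(4\eta k)$.*

*Proof.* Reassigning a point of $C_j^*$ to $c^*_{f(j)}$ raises its cost by $d_j^2$ on average over $C_j^*$. So for every $s\le n_j$, some $s$ points can be moved at extra cost at most $sd_j^2$.

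The graph with edges $\{j,f(j)\}$ has at most one cycle in each component, so it is 3-colorable. Moving $h$ whole clusters of one color leaves $h$ parts empty.

A clustering with $h$ empty parts is at distance at least $h$ from the optimal one. A clustering that separates $s_j\le\lfloor n_j/2\rfloor$ points of each $C_j^*$ from the rest of that cluster is at distance at least $\sum_js_j$.

(a) Let $h=\lfloor\epsilon n\rfloor+1\le2\epsilon n$, so that $hr^2\le\alpha\,\mathrm{OPT}$. If $\sum_{d_j\le r}\lfloor n_j/2\rfloor\ge h$, then moving $h$ points, at most half of any cluster, contradicts stability. So the clusters with $d_j\le r$ and $n_j\ge2$ contain at most $3\epsilon n$ points. If more than $3\epsilon n$ singleton clusters have $d_j\le r$, then $h$ of them share a color, and moving them contradicts stability.

(b) Suppose not, and let $h=\lfloor3\epsilon k\rfloor+1\le4\epsilon k$. Move $h$ of these clusters that share a color. The extra cost is at most $\alpha\,\mathrm{OPT}$, so stability gives $h\le\epsilon n$. Now use the $h$ empty parts to split off $\lfloor n_j/2\rfloor$ points from each of the $h$ largest optimal clusters. This does not raise the cost, so $(hn/k-h)/2\le\epsilon n$. Thus $hn/k\le3\epsilon n$, which contradicts $h>3\epsilon k$. ∎

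*Proof of Theorem 5.* (a) Suppose $x\in C_j^*$ satisfies $d_j>r$, $\|x-c_j^*\|\le r/4$ and $D(x,C)\le r^2/16$. Every nearest seed of $x$ is then within $r/2<d_j/2$ of $c_j^*$, so it belongs to $C_j^*$.

The first condition fails for at most $6\epsilon n$ points. The second fails for at most $16\,\mathrm{OPT}/r^2=32\eta n$ points. With $\omega_j=n_j/n$, the third fails for at most $\eta n+16\,\mathrm{trim}_\eta/r^2$ points. The expected total is at most $(39+32\kappa(\eta))\eta n$.

(b) If $C_j^*$ is uncovered, every seed lies in another optimal cluster, and so is at distance at least $d_j/2$ from $c_j^*$. Hence $d_j^2/4\le2D(x,C)+2\|x-c_j^*\|^2$ for all $x\in C_j^*$, which gives $n_jd_j^2\le8(\phi_j+o_j)$. By Lemma 10(b), all but $9\epsilon k$ uncovered clusters have $\phi_j+o_j>\mathrm{OPT}/(32\eta k)$. With uniform weights we get
$$\mathbf E[N(T)]\le9\epsilon k+\eta k+32\eta k\,(\kappa(\eta)+1).$$

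(c) Match each covered cluster with the cell of its first seed. A point must be moved only if it is counted in (a) or its cluster contains at least two seeds. There are at most $N(T)$ such clusters, each with at most $\beta n/k$ points. Since $\beta\ge1$, the claim follows from (a) and (b). ∎

## 6 Proof of Theorem 6

We use the construction of [AV07] with a finite separation $A=1/\delta$. Take $k$ groups of $k$ points each, so $n=k^2$. The $i$-th point of group $j$ is $\sqrt{(A-1)/2}\,\mathbf e_j+\sqrt{1/2}\,\mathbf e_{j,i}$, where all these vectors are orthonormal. Squared distances are 1 within a group and $A$ between groups.

**Stability.** In any clustering, label each nonempty part by a group that is most frequent in it. Let $I$ be the number of points whose group differs from the label of their part. A part $P$ costs $\frac1{2|P|}\sum_{x,y\in P}\|x-y\|^2$, so the clustering costs at least
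$$\frac{n-k}2+\frac{A-1}2\,I.$$
Thus the groups form the optimal clustering, and $\mathrm{OPT}=(n-k)/2$. Since $\Delta_1\le nA/2$, we get $\Lambda\le2A$.

If $v$ labels are unused, then $I\ge vk$. Keep one part for each used label. At most $v$ other nonempty parts remain, each with at most $k$ points of its own label. So the distance to the optimal clustering is at most $I+vk\le2I$. For a $(1+\alpha)$-approximate clustering this is at most $2\alpha n/(A-1)\le3\alpha\delta n$.

**The run.** Let $k\ge L$. When $u\le k/L$ groups are uncovered, they cost $ukA$, while the covered groups cost between $(1-2/L)k^2$ and $k^2$. The next center is therefore wasted with probability at least
$$q_u=(1-2/L)\,\frac k{k+uA}.$$
Put $u_0=\lfloor(L-3\ln L)\delta k\rfloor$. If $N(T)\le u_0$, the algorithm makes a draw at every value of $u$ in $(u_0,k/L]$. Couple the first draw at each such value with an independent Bernoulli variable of mean $q_u$. Then $\Pr[N(T)\le u_0]$ is at most the probability that these variables sum to at most $u_0$.

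Comparison with an integral gives
$$\sum_{u_0<u\le k/L}q_u\ge(1-2/L)\,\delta k\ln\frac{A}{L^2}-O(1)\ge(L-2\ln L-2)\,\delta k-O(1).$$
If $\ln L\ge3$, this exceeds $u_0$ by at least $\delta k-O(1)$. By Hoeffding's inequality, $\Pr[N(T)\le u_0]\to0$ as $k\to\infty$.

When $N(T)>u_0$, at least $(L-3\ln L)\delta n$ points lie in uncovered groups, and each of them costs $1/\delta$. After ignoring any $\delta n$ points, the cost is still at least
$$(L-3\ln L-1)\,n\ge2(L-3\ln L-1)\,\mathrm{OPT}.\qquad∎$$
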